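\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\B}{\mathbb B}
\newcommand{\LL}{\mathcal L}
\newcommand{\WW}{\mathcal W}
\newcommand{\PP}{\mathcal P}
\newcommand{\FF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\intr}{int}
\renewcommand{\labelenumi}{\rm(\roman{enumi})}

\title{Sharp Duality Gaps and Generic Zero Duality Gap\\
for Weakly Convex Problems Via Abstract Convexity}
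\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{abstract convexity}, the problem of minimizing a finite sum of functions has a Fenchel dual with nonlinear multipliers. We determine how large the resulting duality gap can be. The summands are lower semicontinuous, may be nonsmooth and take the value $+\infty$, and have a proper sum with bounded sublevel sets. They become convex after adding multiples of one differentiable convex function of $n$ bounded variables; the number of further variables is arbitrary. For multipliers spanned by products of affine functions with weights from a finite-dimensional space, we prove that the worst gap \emph{equals} the error of the best positive approximation operator built from the weights. For polynomial multipliers of degree $k$, total modulus of weak convexity $\rho$, and $n$ variables confined to a ball of radius $R$, the worst gap is
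\[
(1+o(1))\,\frac{\rho R^2}{2}\Big(\frac{n}{n+k}\Big)^2
\]
as $n\to\infty$, uniformly in $k$. We also find the exact constant for fixed $n$ and $k\to\infty$. Without further variables the order is the same, and no multiplier space of the same dimension gains more than an absolute factor. Finally, for weakly convex summands with bounded domains, polynomial multipliers of some finite degree close the gap exactly after almost every feasible perturbation by a linear term and translations of the summands.
\end{abstract}

\noindent\textbf{AMS classification:} 49N15; 52A01; 90C26; 90C46; 41A36

\section{Introduction}\label{S1}

Abstract convexity \cite{Rub,Sin} keeps the conjugates and subdifferentials of convex analysis but lets an arbitrary family $\LL$ play the part of the linear functions. In optimization this provides nonlinear multipliers. The problem
\begin{equation}\label{P}\tag{P}
\inf\sum_{i=1}^m f_i(x)\quad\text{s.t.}\quad x\in X
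\end{equation}
acquires the dual
\begin{equation}\label{D}\tag{D}
\sup\sum_{i=1}^m\inf_X\,(f_i-l_i)\quad\text{s.t.}\quad l_1,\ldots,l_m\in\LL,\quad l_1+\ldots+l_m=0 .
\end{equation}
If $\LL$ is a finite-dimensional vector space, then \eqref{D} is a concave maximization problem in finitely many variables. Its objective is evaluated by solving $m$ separate, generally nonconvex, problems.

Bui, Burachik, Kruger and Yost \cite{BBKY} characterized zero duality gap for this pair through abstract $\eps$-subdifferentials, extending the convex theory of \cite{BBY}. They verified their conditions on a nonsmooth nonconvex example in one variable with quadratic multipliers, and asked what happens with quadratic forms in $n$ variables. Further criteria and calculus rules can be found in \cite{BS,DSU,TB}. These results describe when the gap vanishes. They leave open what a given space of multipliers achieves on a given class of nonconvex problems.

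For linear multipliers, gap estimates go back to Aubin and Ekeland \cite{AE}. Cifuentes, Dey and Xu \cite{CDX} close the gap by multilinear multipliers when the shared variables are binary, and bound it in lower degrees for packing and covering problems; see also \cite{ZJ} for two-stage mixed-integer programs. For continuous variables, the usual approach is to approximate the data uniformly by polynomials \cite{GNS,KMR}. With Lipschitz data this gives an error of order $1/k$ in degree $k$. It cannot give more even for $|x|$, and it does not apply directly to summands that carry their own constraints.

We study \emph{weakly convex} summands, that is, functions $f_i$ such that $f_i+\frac{\rho_i}{2}|\cdot|^2$ is convex. They include indicator functions of closed convex sets and maxima of functions with uniformly Lipschitz gradients. We allow the convexifying term to be more general, and to involve only $n$ of the variables. These $n$ variables range over a compact convex set, and the objective is assumed to be proper with bounded sublevel sets. There are three main results.
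\begin{enumerate}
\item
\emph{An exact formula for the worst gap} (Theorem~\ref{T1}). Let the multipliers be spanned by products of affine functions with members of a finite-dimensional space $\WW$ of weights. The supremum of the gap, over all problems with any number of further variables, equals the least error of a positive approximation operator with range in $\WW$. Two summands suffice to approach it.
\item
\emph{Sharp values for polynomials} (Theorems~\ref{T2} and \ref{T3}). On a ball of radius $R$, with $\rho=\sum\rho_i$, the worst gap in degree $k$ is $\frac12\rho R^2\gamma_{n,k}$. Here $\gamma_{n,k}\sim(n/(n+k))^2$ as $n\to\infty$, uniformly in $k$, and $k^2\gamma_{n,k}$ has an explicit limit for each $n$. Neither Lipschitz constants nor an interior point condition is involved. For $n\ge2$, quadratic multipliers leave exactly the fraction $1-n^{-2}$ of the worst gap of linear ones. When there are no further variables, polynomials are optimal, up to an absolute factor, among all spaces of the same dimension.
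\item
\emph{Zero duality gap almost everywhere} (Theorem~\ref{T4}). Let the summands have bounded domains, and let all be weakly convex or all be semialgebraic. Translate them and add a linear term. For almost every such perturbation that is feasible, the dual problem has zero gap and a solution in some finite degree. This degree depends on the perturbation, and we give no bound for it.
\end{enumerate}

Several tools are borrowed. Measuring a positive operator by its second moment is due to Korovkin \cite{Kor}. The spherical kernel in Section~\ref{S4} is that of Newman and Shapiro \cite{NS}; related kernels give quadratic rates for sum-of-squares hierarchies \cite{FF}. The lower bound in (i) starts from a least favourable prior in the sense of Wald \cite{Wal} and turns it into a pair of functions. The use of envelopes and Alexandrov's theorem in (iii) comes from the theorem on sums for viscosity solutions \cite{CIL}, and the perturbations are those used in \cite{DIL} for generic optimality conditions. Result (iii) is a nonsmooth counterpart of Nie's theorem \cite{Nie} on generic finite convergence of Lasserre's hierarchy. For polynomial data, exact multipliers of this kind are related to the tightness of sparse relaxations \cite{NQTZ}.

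Section~\ref{S2} fixes the notation and records two elementary lemmas. Results (i), (ii) and (iii) are proved in Sections~\ref{S3}, \ref{S4} and \ref{S5}, respectively. Some estimates for Jacobi polynomials are deferred to the Appendix. Section~\ref{S6} states the questions that remain.

\section{Preliminaries on Abstract Duality}\label{S2}

We write $\R_{+\infty}:=\R\cup\{+\infty\}$ and $\dom f:=\{f<+\infty\}$. The Euclidean norm is $|\cdot|$, and $\B$ is the closed unit ball of $\R^n$. The space of polynomials of total degree at most $k$ is $\PP_k$; the variables will be clear from the context.

\begin{definition}
Let $X$ be a nonempty set, $\LL$ a vector space of real functions on $X$ containing the constants, and $f:X\to\R_{+\infty}$ a function with $\dom f\ne\emptyset$.
\begin{enumerate}
\item The \emph{conjugate} of $f$ is $f^*(l):=\sup_X(l-f)$, $l\in\LL$.
\item The \emph{$\eps$-subdifferential} of $f$ at $x\in\dom f$ is
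$\partial_\eps f(x):=\{l\in\LL: f^*(l)+f(x)\le l(x)+\eps\}$, and $\partial f:=\partial_0f$.
\end{enumerate}
\end{definition}

Let $v(P)$ and $v(D)$ be the values of \eqref{P} and \eqref{D}. In all problems below $v(P)$ is finite, and we set
\[
\gap_\LL(f_1,\ldots,f_m):=v(P)-v(D)
=(f_1^*\square\ldots\square f_m^*)(0)-\Big(\sum_{i=1}^mf_i\Big)^*(0)\ge0,
\]
where $\square$ is the infimal convolution in $\LL$. All our lower bounds for the gap come from the next observation.

\begin{lemma}\label{L1}
Let $f_1,f_2:X\to\R$, and let $\mu_1,\mu_2$ be finitely supported probability measures on $X$. Suppose that $\int l\,d\mu_1=\int l\,d\mu_2$ for every $l\in\LL$ such that $f_1^*(l)$ and $f_2^*(-l)$ are finite. Then $v(D)\le\int f_1\,d\mu_1+\int f_2\,d\mu_2$.
\end{lemma}

\begin{proof}
For such an $l$, add the inequalities $-f_1^*(l)\le\int(f_1-l)\,d\mu_1$ and $-f_2^*(-l)\le\int(f_2+l)\,d\mu_2$. For any other $l$ the dual objective is $-\infty$.
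\end{proof}

The upper bounds use a standard form of convex duality.

\begin{lemma}\label{L2}
Let $g_1,\ldots,g_m:\R^d\to\R_{+\infty}$ be lower semicontinuous and convex. Suppose that $g:=\sum g_i$ is proper and has bounded sublevel sets. For every $\alpha<\inf g$ there are affine functions $a_i\le g_i$ with $\sum a_i=\alpha$.
\end{lemma}

\begin{proof}
In this proof the conjugates are the conventional ones. By \cite[Theorem 16.4]{Roc}, $g^*$ is the closure of $g_1^*\square\ldots\square g_m^*$. By \cite[Corollary 14.2.2]{Roc}, $0\in\intr\dom g^*$, so the two functions agree at $0$ \cite[Theorem 7.4]{Roc}. Hence there are $u_i\in\R^d$ with $\sum u_i=0$ and $\sum g_i^*(u_i)\le-\alpha$. Take $a_i:=\langle u_i,\cdot\rangle-g_i^*(u_i)$ and lower $a_1$ by a constant.
\end{proof}

\section{The Worst Duality Gap}\label{S3}

Throughout this section, $K\subset\R^n$ is a nonempty compact convex set, $\varphi:\R^n\to\R$ is convex and differentiable, and $\WW$ is a finite-dimensional vector space of real functions on $K$ containing the constants. The tangent to $\varphi$ at $c$ and the Bregman distance are
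\[
t_c(x):=\varphi(c)+\langle\nabla\varphi(c),x-c\rangle,\qquad
\Delta(x,c):=\varphi(x)-t_c(x)\ge0 .
\]
Both are continuous in $(x,c)$. The primal space is $X=K\times\R^p$, with points $(x,y)$.

\begin{definition}\label{D1}
\begin{enumerate}
\item
Given $\rho>0$, the class $\FF(\rho)$ consists of all collections of lower semicontinuous functions $f_1,\ldots,f_m:K\times\R^p\to\R_{+\infty}$, with any $m\ge2$ and $p\ge0$, that have two properties. First, $\sum f_i$ is proper and has bounded sublevel sets. Second, there are $\rho_i\ge0$ with $\sum\rho_i=\rho$ such that each function $(x,y)\mapsto f_i(x,y)+\rho_i\varphi(x)$ is convex.
\item
Vector spaces $\LL^p$ of functions on $K\times\R^p$ $(p=0,1,\ldots)$ are said to have \emph{weight space} $\WW$ if
\begin{itemize}
\item[(A1)] $w(x)a(x,y)$ belongs to $\LL^p$ whenever $w\in\WW$ and $a$ is affine;
\item[(A2)] every $l\in\LL^p$ is a polynomial in $y$ for each fixed $x$, and $\frac{\partial l}{\partial y_s}(\cdot,0)\in\WW$ for $s=1,\ldots,p$.
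\end{itemize}
\item
A \emph{partition on} $A\subset K$ is a finite family of pairs $(w_j,c_j)\in\WW\times K$ with $w_j\ge0$ and $\sum_jw_j=1$ on $A$. Its \emph{error} is the function $E(x):=\sum_jw_j(x)\Delta(x,c_j)$. We set
\[
\kappa:=\inf\Big\{\sup_KE:\ E\text{ is the error of a partition on }K\Big\}.
\]
\end{enumerate}
\end{definition}

\begin{remark}\label{R1}
\begin{enumerate}
\item The span of the products in (A1) satisfies (A2). The spaces of all polynomials of degree at most $k$ in $(x,y)$ have weight space $\PP_{k-1}$.
\item A partition on $K$ defines the positive operator $u\mapsto\sum_ju(c_j)w_j$. For $\varphi=|\cdot|^2$, the error $E$ is the second moment of this operator.
\end{enumerate}
\end{remark}

The number $\kappa$ makes no reference to an optimization problem, yet it determines the worst gap.

\begin{theorem}\label{T1}
Suppose that the spaces $\LL^p$ have weight space $\WW$, and let $\rho>0$. Then
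\[
\sup_{(f_1,\ldots,f_m)\in\FF(\rho)}\gap_{\LL^p}(f_1,\ldots,f_m)=\rho\kappa .
\]
The supremum does not change if it is restricted to pairs of finite continuous functions with $f_2$ convex.
\end{theorem}

For the lower bound we first replace the supremum in the definition of $\kappa$ by a finite average.

\begin{lemma}\label{L3}
Let $0<\gamma<\kappa$. There are a finite set $A\subset K$ and numbers $\mu_a>0$ $(a\in A)$ with sum $1$ such that $\sum_a\mu_aE(a)\ge\gamma$ for every partition on $A$.
\end{lemma}

\begin{proof}
Fix $\gamma'\in(\gamma,\kappa)$. Since $\dim\WW<\infty$, there is a finite set $A_0\subset K$ on which no nonzero member of $\WW$ vanishes identically. We claim that, for some finite $A\supset A_0$, every partition on $A$ satisfies $\max_AE>\gamma'$.

Suppose not, and for each finite $A\supset A_0$ take a partition on $A$ with $\max_AE\le\gamma'$. Then $\sum w_j=1$ on all of $K$, and $E=\varphi-\sum w_jt_{c_j}$. The pairs $(w_j,w_jt_{c_j})$ lie in a vector space whose finite dimension $J$ does not depend on $A$. By Carath\'eodory's theorem for cones, we can multiply the $w_j$ by nonnegative numbers so that the sum of these pairs is unchanged and at most $J$ of them are nonzero. Adding zero weights if necessary, we obtain a point of the compact set
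\[
\Big\{(w_j,c_j)_{j=1}^J\in(\WW\times K)^J:\ w_j\ge0\text{ on }A_0,\ \sum_jw_j=1\Big\}.
\]
For each $x\in K$, the conditions $w_1(x),\ldots,w_J(x)\ge0$ and $E(x)\le\gamma'$ define a closed subset of this set. We have shown that these subsets have the finite intersection property. A point common to all of them gives $\kappa\le\gamma'$. This contradiction proves the claim.

The vectors $(E(a))_{a\in A}$ of all partitions on $A$ form a convex set, because two partitions can be scaled and concatenated. By the claim, this set is disjoint from $(-\infty,\gamma']^A$. Separation gives a probability vector $\mu'$ with $\sum_a\mu'_aE(a)\ge\gamma'$ for all partitions on $A$. As $E\ge0$ on $A$, the numbers $\mu_a:=\frac{\gamma}{\gamma'}\mu'_a+(1-\frac{\gamma}{\gamma'})/|A|$ have the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
\textbf{Upper bound.}
Let $(f_i)\in\FF(\rho)$ and $\alpha<v(P)$, and take a partition $(w_j,c_j)$ on $K$ with error $E$. For each $j$, the functions $f_i+\rho_i\Delta(\cdot,c_j)$, extended by $+\infty$ outside $X$, are lower semicontinuous and convex. Their sum is proper and is not less than $\sum f_i$. Lemma~\ref{L2} gives affine functions $a_{ij}$ with
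\[
a_{ij}\le f_i+\rho_i\Delta(\cdot,c_j),\qquad\sum_ia_{ij}=\alpha .
\]
Set $l_i:=\sum_jw_ja_{ij}-\alpha/m$. By (A1), $l_i\in\LL^p$. Moreover, $\sum_il_i=0$ and $l_i\le f_i+\rho_iE-\alpha/m$. Hence $v(D)\ge\alpha-\rho\sup_KE$. It follows that the gap is at most $\rho\kappa$.

\medskip\noindent
\textbf{Lower bound.}
Multiplying all summands by a positive number multiplies the gap by that number. So we may assume that $\rho=1$, and also that $\kappa>0$. Let $0<\gamma<\kappa$, and take $A$ and $\mu$ from Lemma~\ref{L3}. Put $p:=|A|$ and identify $\R^p$ with the space of functions on $A$. Let $W\subset\R^p$ consist of the restrictions to $A$ of the members of $\WW$. Define
\[
S:=\Big\{y\in\R^p:\ y\ge0,\ \sum_a\mu_ay_a=1\Big\},\qquad
c(y):=\sum_a\mu_ay_a\,a,\qquad
\bar\varphi:=\sum_a\mu_a\varphi(a).
\]
Then $c(S)\subset K$, and $S\cap W$ is a polytope containing the constant function $\mathbf 1$. Denote its vertices by $y^1,\ldots,y^q$.

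\emph{Step 1: an affine majorant.}
Let $\mathbf 1=\sum_j\theta_jy^j$ be any convex combination. The pairs $(\theta_jy^j,c(y^j))$ define a partition on $A$. Since $\sum_a\mu_ay^j_a\,(a-c(y^j))=0$, its error satisfies
\[
\gamma\le\sum_a\mu_aE(a)=\bar\varphi-\sum_j\theta_j\varphi(c(y^j)).
\]
Apply linear programming duality to the maximization of $\sum_j\theta_j\varphi(c(y^j))$ over all such combinations. It gives an affine function $\ell$ on $\R^p$ with $\ell(y^j)\ge\varphi(c(y^j))$ for all $j$ and $\ell(\mathbf 1)\le\bar\varphi-\gamma$. As $\varphi\circ c$ is convex,
\begin{equation}\label{ell}
\ell\ge\varphi\circ c\ \text{ on }S\cap W,\qquad\ell(\mathbf 1)\le\bar\varphi-\gamma .
\end{equation}

\emph{Step 2: the primal problem.}
Let $C:=\{(c(y),y):y\in S\}$, a compact convex subset of $X$. For $M>|\nabla\ell|$, define
\[
f_1(x,y):=\ell(y)-\varphi(x)+M\dist((x,y),C),\qquad f_2(x,y):=M\dist(y,W).
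\]
The functions $f_1+\varphi$ and $f_2$ are convex, and $f_1+f_2$ has compact sublevel sets. So $(f_1,f_2)\in\FF(1)$.

Let $\eps>0$. The compact sets $\{f_1+f_2\le-\eps\}$ decrease as $M$ grows. A point $(x,y)$ common to all of them would have $y\in S\cap W$, $x=c(y)$ and $\ell(y)-\varphi(x)\le-\eps$, contrary to \eqref{ell}. We can therefore fix $M$ so that $v(P)\ge-\eps$.

\emph{Step 3: the dual problem.}
Let $l\in\LL^p$ be such that $f_1^*(l)$ and $f_2^*(-l)$ are finite. Then $-f_2-f_2^*(-l)\le l\le f_1+f_1^*(l)$, so $|l|$ grows at most linearly in $y$. By (A2),
\begin{equation}\label{affine}
l(x,y)=l(x,0)+\sum_{s\in A}w_s(x)y_s\quad\text{with}\quad w_s\in\WW .
\end{equation}
Let $e^a\in S$ be the function equal to $1/\mu_a$ at $a$ and to $0$ elsewhere, so that $(a,e^a)\in C$. Let $\Pi$ be a linear projection of $\R^p$ onto $W$. Define $\nu_1$ and $\nu_2$ by placing the mass $\mu_a$ at $(a,e^a)$ and at $(a,\Pi e^a)$, respectively. For every $w\in\WW$,
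\[
\int w(x)\,y\,d\nu_1=\sum_a\mu_aw(a)e^a=w|_A=\Pi(w|_A)=\int w(x)\,y\,d\nu_2 .
\]
The two measures also have the same $x$-marginal. Hence they give the same integral to every function \eqref{affine}. Finally, $f_2$ vanishes on the support of $\nu_2$, and $\sum_a\mu_ae^a=\mathbf 1$. Lemma~\ref{L1} and \eqref{ell} yield
\[
v(D)\le\int f_1\,d\nu_1=\ell(\mathbf 1)-\bar\varphi\le-\gamma .
\]
The gap is thus at least $\gamma-\eps$. Let $\gamma\uparrow\kappa$ and $\eps\downarrow0$.
\end{proof}

\begin{remark}
\begin{enumerate}
\item
In the language of \cite[Section 3]{BBKY}, the upper bound is an approximate sum rule. If $(f_i)\in\FF(\rho)$, $0\in\partial_\eps(\sum f_i)(z)$ and $\eta>0$, then $0\in\sum_i\partial_{\eps_i}f_i(z)$ with $\sum\eps_i\le\eps+\rho\kappa+\eta$. Indeed, take an $\eta$-solution $(l_i)$ of \eqref{D} and set $\eps_i:=f_i^*(l_i)+f_i(z)-l_i(z)$.
\item
For polynomial multipliers of a fixed degree, the lower bound does not depend on $y$ being unbounded. Restrict the pair above to $|y|\le T$; for large $T$ this does not change $v(P)$. Suppose that the dual value exceeds some $\beta$ for all large $T$. Then there are polynomials $l_T$ with $\beta-f_2\le l_T\le f_1$ for $|y|\le T$. They are bounded in a finite-dimensional space, and a cluster point shows that $v(D)\ge\beta$ for the unrestricted pair.
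\end{enumerate}
\end{remark}

\section{Duality Gap with Polynomial Multipliers}\label{S4}

In this section $K=R\B$ with $R>0$ and $n\ge1$, and $\varphi=\frac12|\cdot|^2$. Thus $\Delta(x,c)=\frac12|x-c|^2$. For $k\ge1$, define
\[
\gamma_{n,k}:=\inf\ \max_{x\in\B}\ \sum_jw_j(x)|x-c_j|^2,
\]
where the infimum is over all partitions on $\B$ with weights in $\PP_{k-1}$ and points $c_j\in\B$. Let $j_\alpha$ denote the first positive zero of the Bessel function $J_\alpha$.

\subsection{Sharp Estimates}

\begin{theorem}\label{T2}
Let $n,k\ge1$ and $\rho>0$, and let the multipliers be all polynomials of degree at most $k$ in $(x,y)$. The supremum of the duality gap over $\FF(\rho)$ equals $\frac12\rho R^2\gamma_{n,k}$. Moreover:
\begin{enumerate}
\item
$\displaystyle\frac{n-4}{n+k}\le\sqrt{\gamma_{n,k}}\le\frac{n+9n^{1/3}}{n+k}$;
\item
$\displaystyle\lim_{k\to\infty}k^2\gamma_{n,k}=4j_{n/2-1}^2$ for every $n$;
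\item
$\gamma_{n,1}=1$, and $\gamma_{n,2}=1-n^{-2}$ if $n\ge2$.
\end{enumerate}
\end{theorem}

We compare the ball with two spheres: its boundary, and the sphere of which it is the projection. For $d\ge1$, let $\sigma$ be the uniform probability measure on the unit sphere $S^d\subset\R^{d+1}$, whose points we write as $z=(z_0,\ldots,z_d)$. For an integer $s\ge0$, put
\begin{equation}\label{lambda}
\lambda_{d,s}:=\max\Big\{\int z_0\,q(z_0)\,d\sigma:\ \deg q\le s,\ q\ge0\text{ on }[-1,1],\ \int q(z_0)\,d\sigma=1\Big\},
\end{equation}
and $\tau_{d,s}:=(1-\lambda_{d,s}^2)^{1/2}$. Since $\lambda_{d,0}=0$ and $\lambda_{d,s}$ is nondecreasing in $s$, the numbers $\tau_{d,s}$ are nonincreasing in $s$. The next lemma follows from classical facts on Jacobi polynomials and is proved in the Appendix.

\begin{lemma}\label{L4}
For all $d\ge1$ and $s\ge0$,
\[
\frac{d-3}{d+s+2}\le\tau_{d,s}\le\frac{d+9d^{1/3}}{d+s+1}.
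\]
Moreover, $s\,\tau_{d,s}\to2j_{d/2-1}$ as $s\to\infty$.
\end{lemma}

\begin{lemma}\label{L5}
\begin{enumerate}
\item
If $w\in\PP_s$ is nonnegative on $S^d$ and $c\in\R^{d+1}$, then
$\int w(z)|z-c|^2\,d\sigma\ge\tau_{d,s}^2\int w\,d\sigma$.
\item
$\gamma_{n,k}\ge\tau_{n-1,k-1}^2$ if $n\ge2$.
\item
$\gamma_{n,k}\le\tau_{n,k-1}^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
\begin{enumerate}
\item
We may assume that $\int w\,d\sigma=1$. Let $\bar z:=\int zw\,d\sigma$. Then $\int w|z-c|^2d\sigma\ge1-|\bar z|^2$. After a rotation, $\bar z=(|\bar z|,0,\ldots,0)$. Average $w$ over the orthogonal maps that preserve $z_0$. On $S^d$ the result is $q(z_0)$ for a polynomial $q$ that is feasible in \eqref{lambda}, and $\int z_0q(z_0)\,d\sigma=|\bar z|$. Hence $|\bar z|\le\lambda_{d,s}$.
\item
Given a partition on $\B$, apply (i) on $S^{n-1}\subset\B$ to each pair $(w_j,c_j)$ and add the inequalities.
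\item
Let $q$ attain $\lambda:=\lambda_{n,k-1}$. The mean of a continuous vector function on $S^n$ is a convex combination of finitely many of its values. Hence there are points $\theta_j\in S^n$ and numbers $\beta_j>0$ with $\sum_j\beta_ju(\theta_j)=\int u\,d\sigma$ for all $u\in\PP_k$. Set $\hat w_j(z):=\beta_jq(\langle\theta_j,z\rangle)$. For every $z\in S^n$, we have $\hat w_j(z)\ge0$, $\sum_j\hat w_j(z)=1$ and $\sum_j\hat w_j(z)\langle\theta_j,z\rangle=\lambda$. Therefore
\begin{equation}\label{sphere}
\sum_j\hat w_j(z)\,|z-\lambda\theta_j|^2=1-\lambda^2 .
\end{equation}
For $x\in\B$, put $z^\pm:=(\pm\sqrt{1-|x|^2},x)$ and $w_j(x):=\frac12(\hat w_j(z^+)+\hat w_j(z^-))$. The odd powers of the square root cancel, so $w_j\in\PP_{k-1}$. Let $c_j\in\B$ consist of the last $n$ coordinates of $\lambda\theta_j$. Then $(w_j,c_j)$ is a partition on $\B$, and $|x-c_j|\le|z^\pm-\lambda\theta_j|$. Average \eqref{sphere} over $z=z^\pm$.\qedhere
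\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
By scaling, $\kappa=\frac12R^2\gamma_{n,k}$ for $\WW=\PP_{k-1}$. The first assertion follows from Theorem~\ref{T1} and Remark~\ref{R1}(i).
\begin{enumerate}
\item
Combine Lemma~\ref{L5}(ii),(iii) with Lemma~\ref{L4}. The lower bound is trivial for $n\le4$.
\item
The same lemmas give $\limsup k^2\gamma_{n,k}\le4j_{n/2-1}^2$. For the converse, fix $r\in(0,1)$. The map $x\mapsto(\sqrt{1-|x|^2},x)$ sends $r\B$ onto a cap $U\subset S^n$ and has Lipschitz constant $(1-r^2)^{-1/2}$ on $r\B$.

Take a partition $(w_j,c_j)$ on $\B$ with weights in $\PP_{k-1}$. Let $\hat c_j\in U$ be the image of the point of $r\B$ nearest to $c_j$. Then
\[
|z-\hat c_j|^2\le\frac{|x-c_j|^2}{1-r^2}\quad\text{for all }z=(z_0,x)\in U,
\]
while $|z-\hat c_j|^2\le4$ on all of $S^n$.

Let $L:=\lceil\sqrt k\,\rceil$, and let $\chi(z)$ be the multiple of $(1+z_0)^L$ with $\int\chi\,d\sigma=1$. Comparing the values of $\chi$ outside $U$ with its values on a smaller concentric cap shows that $\delta_k:=\int_{S^n\setminus U}\chi\,d\sigma$ decays exponentially in $L$. In particular, $\delta_k=o(k^{-2})$. Apply Lemma~\ref{L5}(i) to $w_j(x)\chi(z)$ and $\hat c_j$, sum over $j$, and take the infimum over partitions. This gives
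\[
\tau_{n,k-1+L}^2\le\frac{\gamma_{n,k}}{1-r^2}+4\delta_k .
\]
By Lemma~\ref{L4}, $\liminf k^2\gamma_{n,k}\ge4(1-r^2)j_{n/2-1}^2$. Let $r\downarrow0$.
\item
For constant weights, averaging over two antipodal unit vectors gives $\gamma_{n,1}\ge1$, and the single pair $(1,0)$ gives equality.

Let $n\ge2$. For $s=1$ the maximum in \eqref{lambda} is attained at $q(t)=1+t$, so $\lambda_{n-1,1}=1/n$. Lemma~\ref{L5}(ii) gives $\gamma_{n,2}\ge1-n^{-2}$. Conversely, let $e_1,\ldots,e_n$ be the standard basis, and take the $2n$ weights $(1\pm x_i)/(2n)$ with the points $\pm e_i/n$. Their second moment is $(1-2n^{-2})|x|^2+n^{-2}$, which is at most $1-n^{-2}$ on $\B$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Optimality Among All Spaces of Abstract Linear Functions}

The pairs constructed in Theorem~\ref{T1} use additional convex variables. The next theorem shows that these variables affect only the constant. It also shows that no other family of abstract linear functions has a better order. Its proof is the packing argument familiar from the theory of widths.

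\begin{theorem}\label{T3}
Let $n,k\ge1$ and $\rho>0$. Let $\LL$ be any vector space of functions on $R\B$ that contains the constants and has dimension $N\le\binom{n+k}{n}$. There is a pair $(f_1,f_2)\in\FF(\rho)$ with $p=0$ such that
\[
\gap_\LL(f_1,f_2)\ge\frac{\rho R^2}{16}(N+1)^{-2/n}\ge\frac{\rho R^2}{16e^2}\Big(\frac{n}{n+k}\Big)^2 .
\]
For $\LL=\PP_k$, the gap of every member of $\FF(\rho)$ is at most $50\rho R^2(n/(n+k))^2$.
\end{theorem}

\begin{proof}
We may assume that $\rho=2$. Put $\delta:=R(N+1)^{-1/n}$. The open balls of radius $\delta$ centred at the points of a maximal $\delta$-separated subset of $R\B$ cover $R\B$. By comparison of volumes, this subset has at least $N+1$ points. It therefore carries a nonzero signed measure that annihilates $\LL$. Since $\LL$ contains the constants, we obtain probability measures $\mu_1,\mu_2$ on this subset that have disjoint supports and agree on $\LL$.

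Define
\[
\psi(x):=\begin{cases}
\delta^2/16-|x|^2/2&\text{if }|x|\le\delta/4,\\
(\delta/2-|x|)^2/2&\text{if }\delta/4\le|x|\le\delta/2,\\
0&\text{otherwise}.
\end{cases}
\]
The gradient of $\psi$ is $1$-Lipschitz. Let $f_2$ be the sum of the translates $\psi(\cdot-a)$ over the support of $\mu_1$, minus the same sum over the support of $\mu_2$, and let $f_1:=-f_2$. The supports of the translates have disjoint interiors, so $\nabla f_1$ and $\nabla f_2$ are $1$-Lipschitz. Hence $(f_1,f_2)\in\FF(2)$. We have $v(P)=0$, while Lemma~\ref{L1} gives $v(D)\le-\delta^2/8$. This is the first inequality.

The second follows from $N+1\le\sum_{i=0}^n\binom{n+k}{i}\le(e(n+k)/n)^n$. The last assertion follows from Theorem~\ref{T2}(i), since $n+9n^{1/3}\le10n$.
\end{proof}

\section{Zero Duality Gap for Almost All Perturbations}\label{S5}

By Theorem~\ref{T3}, no finite-dimensional space closes the gap for all weakly convex problems. We now show that, for a typical problem, polynomials of some finite degree do close it.

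In this section $X=\R^n$, and $f_1,\ldots,f_m:\R^n\to\R_{+\infty}$ are lower semicontinuous with nonempty bounded domains. In particular, they are bounded below. For $\omega=(\xi,b)=(\xi,b_1,\ldots,b_m)\in\R^{n(m+1)}$, put $f_i^b:=f_i(\cdot+b_i)$ and consider the problem
\begin{equation}\label{Pw}
V(\omega):=\inf_{x\in\R^n}\Big\{\sum_{i=1}^mf_i^b(x)-\langle\xi,x\rangle\Big\}.
\end{equation}
By compactness, $V$ is lower semicontinuous, and the infimum is attained whenever $\omega\in\dom V$. We identify $\xi$ with the polynomial $\langle\xi,\cdot\rangle$. Null sets are taken with respect to Lebesgue measure.

\begin{theorem}\label{T4}
Let $f_1,\ldots,f_m$ be lower semicontinuous with nonempty bounded domains. Suppose that all of them are weakly convex, or that all of them are semialgebraic. Then almost every $(\xi,b)\in\dom V$ has the following properties:
\begin{enumerate}
\item problem \eqref{Pw} has a unique solution $\bar x$;
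\item for some $k\in\N$ and $\LL=\PP_k$, we have $\xi\in\sum_{i=1}^m\partial f_i^b(\bar x)$;
\item for this $\LL$, we have $\big(\sum_{i=1}^mf_i^b\big)^*(\xi)=\big((f_1^b)^*\square\ldots\square(f_m^b)^*\big)(\xi)$, and the infimal convolution is attained.
\end{enumerate}
\end{theorem}

Property (iii) says that \eqref{Pw} has zero duality gap and a dual solution. The proof has two parts, which are linked by the following notion. We call $\bar\omega\in\dom V$ a \emph{support point} if there are $\eta\in\R^{n(m+1)}$ and $r\in\N$ such that
\begin{equation}\label{supp}
V(\omega)\ge V(\bar\omega)+\langle\eta,\omega-\bar\omega\rangle-\frac r2|\omega-\bar\omega|^2\quad\text{for all }\omega .
\end{equation}
Since the domains are bounded, $V(\omega)\ge-C(1+|\omega|^2)$ for some $C$. Hence, at the price of increasing $r$, it suffices to check \eqref{supp} near $\bar\omega$. For $r\ge0$, we also set
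\[
G_{i,r}:=\Big\{(z,u)\in\dom f_i\times\R^n:\ f_i(z+h)\ge f_i(z)+\langle u,h\rangle-\frac r2|h|^2\ \text{ for all }h\Big\}.
\]
The first part needs no assumption beyond the standing ones.

\begin{proposition}\label{P1}
All support points outside a null set have properties {\rm(i)--(iii)} of Theorem~\ref{T4}.
\end{proposition}

\begin{proof}
\emph{Step 1: a growth inequality.}
Let $\bar\omega=(\bar\xi,\bar b)$ satisfy \eqref{supp} with $\eta=(\eta_0,u_1,\ldots,u_m)$, and let $\bar x$ solve \eqref{Pw} at $\bar\omega$. Inequality \eqref{supp} remains true if $V(\omega)$ is replaced by the objective of \eqref{Pw} at any point $x$. We use three choices of $(x,\xi,b)$.

Taking $x=\bar x$, $b=\bar b$ and $\xi\to\bar\xi$ gives $\eta_0=-\bar x$. In particular, the solution is unique. Taking $x=\bar x+h$, $\xi=\bar\xi$, $b_i=\bar b_i-h$ and $h\to0$ gives $\sum u_i=\bar\xi$. Now put
\[
z_i:=\bar x+\bar b_i,\qquad g_i(h):=f_i(z_i+h)-f_i(z_i)-\langle u_i,h\rangle .
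\]
Taking $x=\bar x+h$, $\xi=\bar\xi+h/r$ and $b_i=\bar b_i+h_i-h$, we obtain
\begin{equation}\label{growth}
\sum_{i=1}^m\Big(g_i(h_i)+\frac r2|h_i-h|^2\Big)\ge\frac{|h|^2}{2r}\quad\text{for all }h,h_1,\ldots,h_m\in\R^n .
\end{equation}
The case where $h=0$ and $h_j=0$ for $j\ne i$ shows that $(z_i,u_i)\in G_{i,r}$.

\emph{Step 2: the exceptional set.}
Define
\[
e_{i,r}(\zeta):=\inf_z\{f_i(z)+r|z-\zeta|^2\},\qquad\zeta_i:=z_i+\frac{u_i}{2r}.
\]
The function $e_{i,r}-r|\cdot|^2$ is finite and concave. By Alexandrov's theorem \cite{EG}, $e_{i,r}$ has a second-order Taylor expansion at every point outside a null set $N_{i,r}\subset\R^n$.

If $(z,u),(z',u')\in G_{i,r}$, then $\langle u-u',z-z'\rangle\ge-r|z-z'|^2$. For $\zeta=z+u/(2r)$ and $\zeta'=z'+u'/(2r)$, this gives $\langle\zeta-\zeta',z-z'\rangle\ge\frac12|z-z'|^2$. Hence, on $G_{i,r}$, both $z$ and $u=2r(\zeta-z)$ are Lipschitz functions of $\zeta$. For fixed $r$, it follows that
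\[
\bar\omega=\Big(\sum_iu_i,\ z_1-\bar x,\ \ldots,\ z_m-\bar x\Big)
\]
is a Lipschitz function of $(\bar x,\zeta_1,\ldots,\zeta_m)$, defined on a subset of $\R^{n(m+1)}$. Such a map sends null sets to null sets. Thus the support points for which $\zeta_i\in N_{i,r}$ for some $i$ form a null set. We discard the union of these sets over $r\in\N$.

\emph{Step 3: the multipliers.}
At a remaining support point, let
\[
\psi_i(h):=\inf_{h'}\{g_i(h')+r|h'-h|^2\}
=e_{i,r}(\zeta_i+h)-f_i(z_i)-\langle u_i,h\rangle-\frac{|u_i|^2}{4r}.
\]
This function is continuous and has a second-order expansion at $0$. By its definition and \eqref{growth},
\[
\psi_i(h)\le g_i(h),\qquad\psi_i(h)\le r|h|^2,\qquad
\bar\psi(h):=\frac1m\sum_{j=1}^m\psi_j(h)\ge\frac{|h|^2}{2mr}.
\]
The last two inequalities give $\psi_i(h)=O(|h|^2)$. Consequently, there are quadratic forms $Q_i$ and continuous functions $\chi_i$ on $\R^n$, with $\chi_i(0)=0$, such that
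\[
\psi_i(h)-\bar\psi(h)=Q_i(h)+|h|^2\chi_i(h),\qquad\sum_iQ_i=0,\qquad\sum_i\chi_i=0 .
\]
Fix a closed ball containing all the sets $\dom g_i$. By the Weierstrass theorem, we can approximate each $\chi_i$ on this ball by a polynomial to within $1/(4mr)$. Subtracting the mean of these polynomials, we get polynomials $q_i$ with $\sum q_i=0$ and $|q_i-\chi_i|\le1/(2mr)$ on the ball. For $h\in\dom g_i$,
\[
Q_i(h)+|h|^2q_i(h)\le\psi_i(h)-\bar\psi(h)+\frac{|h|^2}{2mr}\le g_i(h).
\]
Hence the polynomials
\[
l_i(x):=\langle u_i,x\rangle+Q_i(x-\bar x)+|x-\bar x|^2q_i(x-\bar x)
\]
satisfy $l_i\in\partial f_i^{\bar b}(\bar x)$ and $\sum l_i=\bar\xi$. This proves (ii). Adding the equalities $(f_i^{\bar b})^*(l_i)=l_i(\bar x)-f_i^{\bar b}(\bar x)$ gives $\sum_i(f_i^{\bar b})^*(l_i)=-V(\bar\omega)$, which proves (iii).
\end{proof}

The value function of a weakly convex problem need not be weakly convex, so the second part requires an argument.

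\begin{proposition}\label{P2}
If $f_1,\ldots,f_m$ are weakly convex, then almost every point of $\dom V$ is a support point.
\end{proposition}

\begin{proof}
Choose $\rho\ge0$ such that all $F_i:=f_i+\frac\rho2|\cdot|^2$ are convex. Then $(z,u)\in G_{i,\rho}$ if and only if $u+\rho z$ is a conventional subgradient of $F_i$ at $z$. By the proximal parametrization \cite[Section 31]{Roc}, the map $(z,u)\mapsto(1+\rho)z+u$ is a bijection of $G_{i,\rho}$ onto $\R^n$ with a Lipschitz inverse $(Z_i,U_i)$. Define a Lipschitz map of $\R^{n(m+1)}$ into itself by
\[
\Psi(x,\zeta_1,\ldots,\zeta_m):=\Big(\sum_iU_i(\zeta_i),\ Z_1(\zeta_1)-x,\ \ldots,\ Z_m(\zeta_m)-x\Big).
\]

We have $\dom V=\R^n\times\Omega$, where $\Omega$ is the image of the convex set $\R^n\times\prod_i\dom f_i$ under $(x,z)\mapsto(z_1-x,\ldots,z_m-x)$. If $b\in\intr\Omega$, then the relative interiors of the sets $\dom f_i^b$ have a common point \cite[Theorem 6.6]{Roc}. The convex sum rule \cite[Theorem 23.8]{Roc} then provides, for every solution $x$ of \eqref{Pw}, a vector $u=(u_1,\ldots,u_m)$ with
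\begin{equation}\label{KKT}
(x+b_i,u_i)\in G_{i,\rho}\quad(i=1,\ldots,m),\qquad\sum_iu_i=\xi .
\end{equation}
In this case $\Psi(x,\zeta)=(\xi,b)$ for $\zeta_i:=(1+\rho)(x+b_i)+u_i$. Adding the inequalities that define $G_{i,\rho}$, we also get, for all $x'$ and $b'$,
\begin{equation}\label{sub}
\sum_if_i(x'+b_i')\ge\sum_if_i(x+b_i)+\langle\xi,x'-x\rangle+\langle u,b'-b\rangle-\frac\rho2\sum_i|x'-x+b_i'-b_i|^2 .
\end{equation}

Almost every $\bar\omega=(\bar\xi,\bar b)\in\dom V$ satisfies the following conditions:
\begin{itemize}
\item[(a)] $\bar b\in\intr\Omega$;
\item[(b)] problem \eqref{Pw} has a unique solution $\bar x$;
\item[(c)] $\Psi$ has an invertible derivative at every point of $\Psi^{-1}(\bar\omega)$.
\end{itemize}
Indeed, the boundary of a convex set is null, which gives (a). For $b\in\Omega$, the function $V(\cdot,b)$ is finite and concave, and $-x$ is a supergradient for every solution $x$. The points at which $V$ is not differentiable in $\xi$ form a Borel set, so Fubini's theorem gives (b). Condition (c) follows from Rademacher's theorem and the area formula \cite{EG}.

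Fix such an $\bar\omega$, and let $\bar u$ satisfy \eqref{KKT} at $(\bar x,\bar\omega)$. Put $\eta:=(-\bar x,\bar u)$. If $\bar\omega$ is not a support point, there are $\omega^t=(\xi^t,b^t)\to\bar\omega$ $(t\in\N)$ with $b^t\in\intr\Omega$ and
\begin{equation}\label{bad}
V(\omega^t)<V(\bar\omega)+\langle\eta,\omega^t-\bar\omega\rangle-t\,|\omega^t-\bar\omega|^2 .
\end{equation}
Let $x^t$ solve \eqref{Pw} at $\omega^t$, and let $u^t$ and $\zeta^t$ be the corresponding vectors. The sequence $(x^t)$ is bounded. By \eqref{bad} and lower semicontinuity, each of its cluster points solves \eqref{Pw} at $\bar\omega$. Hence $x^t\to\bar x$ by (b).

Next, $(u^t)$ is bounded. To see this, choose $\eps>0$ so that $\Omega$ contains all the points $b'$ obtained by changing one coordinate of $\bar b$ by $\pm\eps$. For each of them fix a point $x'$ with $\sum f_i(x'+b_i')<+\infty$. Then \eqref{sub} gives $\langle u^t,b'-b^t\rangle\le C$, with $C$ independent of $t$ and $b'$. So $\eps\|u^t\|_\infty\le C+|u^t|\,|b^t-\bar b|$, which proves the assertion.

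After passing to a subsequence, $(x^t,\zeta^t)$ converges to a point $(\bar x,\bar\zeta)\in\Psi^{-1}(\bar\omega)$. By (c),
\[
|x^t-\bar x|=O(|\omega^t-\bar\omega|).
\]
Now apply \eqref{sub} at $(\bar x,\bar\omega,\bar u)$ with $x'=x^t$ and $b'=b^t$, and subtract $\langle\xi^t,x^t\rangle$. This gives
\[
V(\omega^t)\ge V(\bar\omega)+\langle\eta,\omega^t-\bar\omega\rangle-\langle\xi^t-\bar\xi,x^t-\bar x\rangle-\frac\rho2\sum_i|x^t-\bar x+b_i^t-\bar b_i|^2 .
\]
The last two terms are $O(|\omega^t-\bar\omega|^2)$, which contradicts \eqref{bad}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T4}]
By Proposition~\ref{P1}, it suffices to show that almost every point of $\dom V$ is a support point. For weakly convex summands this is Proposition~\ref{P2}. For semialgebraic summands, $V$ is semialgebraic by the Tarski--Seidenberg theorem. It is therefore finite and of class $C^2$ near every point of $\dom V$ outside a semialgebraic set of dimension less than $n(m+1)$; see \cite{BCR}. Every such point is a support point.
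\end{proof}

Neither the exceptional set nor the structural assumption in Theorem~\ref{T4} can be dropped. In both examples below, $n=1$ and the functions equal $+\infty$ outside $[-1,1]$.

\begin{example}
Let $f_1(x):=x|x|+x^2$, $f_2(x):=-x|x|$ and $\omega=0$. These functions are weakly convex and semialgebraic, and their sum is $x^2$. If the gap were zero for some $\PP_k$, compactness would give $l\in\PP_k$ with $x|x|\le l(x)\le x|x|+x^2$ on $[-1,1]$. Then $l(0)=l'(0)=0$, and $l''(0)/2$ would belong to both $[1,2]$ and $[-1,0]$. So the gap is positive in every degree.
\end{example}

\begin{example}
Let $f_2$ be the indicator function of $\{0\}$. Let $f_1$ be a primitive of a continuous function that has a finite approximate derivative at no point \cite{Jar}. If $z:=b_1-b_2\in(-1,1)$, property (ii) of Theorem~\ref{T4} requires $(z,f_1'(z))\in G_{1,r}$ for some $r\in\N$. For fixed $r$, the function $f_1'(z)+rz$ is nondecreasing on the set of such $z$. This set is null, since otherwise $f_1'$ would be approximately differentiable at almost all of its points. So (ii) fails almost everywhere in $\dom V$.
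\end{example}

\section*{Appendix: Proof of Lemma~\ref{L4}}

First let $s=2N-2$ be even. The distribution of $z_0$ under $\sigma$ has density proportional to $(1-t^2)^\alpha$, where $\alpha:=d/2-1$. Let $P$ be the Jacobi polynomial $P_N^{(\alpha,\alpha)}$, and let $\cos\theta_1$, with $0<\theta_1\le\pi/2$, be its largest zero. Gauss quadrature at the zeros of $P$ has positive weights and is exact in degree $s+1$. Hence $\lambda_{d,s}\le\cos\theta_1$, with equality for $q$ proportional to $(P(t)/(t-\cos\theta_1))^2$. Thus $\tau:=\tau_{d,s}=\sin\theta_1$.

\paragraph*{The limit.}
By \cite[Theorem 8.1.2]{Sze}, $N\theta_1\to j_\alpha$ as $N\to\infty$. This gives the limit along even $s$. Monotonicity of $\tau_{d,s}$ extends it to all $s$.

\paragraph*{The lower bound.}
Put $\nu:=(d-1)/2$ and $M:=N+\nu=(d+s+1)/2$. By \cite[(4.24.2)]{Sze}, the function $u(\theta):=(\sin\theta)^\nu P(\cos\theta)$ satisfies
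\begin{equation}\label{ode}
u''+\Big(M^2-\frac{\nu(\nu-1)}{\sin^2\theta}\Big)u=0 .
\end{equation}
It is positive on $(0,\theta_1)$. The lower bound is trivial for $d\le3$, so let $d>3$. Then $\nu>1$, and $u$ vanishes at both ends of this interval. At a maximum point of $u$, the coefficient in \eqref{ode} is nonnegative. Hence $M^2\tau^2\ge\nu(\nu-1)\ge(\nu-1)^2$, that is, $\tau\ge(d-3)/(d+s+1)$. For odd $s$, use $\tau_{d,s}\ge\tau_{d,s+1}$.

\paragraph*{The upper bound.}
Let $d\ge1$, let $s$ be even, and put $a:=d^{1/3}\ge1$. Since $a^3-2a+1=(a-1)(a^2+a-1)\ge0$, we have $\nu+a\le a^3$. Suppose that $M\tau>\nu+a$, and define $\theta_0\in(0,\theta_1)$ by $M\sin\theta_0=\nu+a$. On $[\theta_0,\theta_1]$, the coefficient in \eqref{ode} is at least
\[
M^2\Big(1-\frac{\nu^2}{(\nu+a)^2}\Big)\ge\frac{M^2a}{\nu+a}\ge\frac{M^2}{a^2}.
\]
As $u$ has no zero in $(\theta_0,\theta_1)$, Sturm's comparison theorem gives $\theta_1-\theta_0\le\pi a/M$. So in all cases $M\tau\le\nu+(1+\pi)a$, and therefore $(d+s+1)\tau\le d-1+9a$.

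For odd $s$, the inequality $\tau_{d,s}\le\tau_{d,s-1}$ gives $(d+s)\tau_{d,s}\le d-1+9a$. Adding $\tau_{d,s}\le1$ completes the proof.\qed

\section{Open questions}\label{S6}

\begin{enumerate}
\item[1.]
When there are no additional convex variables, Theorem~\ref{T3} determines the worst gap for $\PP_k$ up to an absolute factor. What is the sharp constant in that case?
\item[2.]
Theorem~\ref{T1} applies to every compact convex set $K$. What is the limit of $k^2\kappa$ for polynomial weights on a cube or a simplex?
\item[3.]
Theorem~\ref{T4} translates the summands. For finite weakly convex functions on a ball, does a generic linear term alone give zero duality gap in some finite degree?
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{AE}
J.-P. Aubin, I. Ekeland, Estimates of the duality gap in nonconvex optimization, Math. Oper. Res. 1 (1976) 225--245.

\bibitem{BS}
E. Bednarczuk, M. Syga, Characterisation of zero duality gap for optimization problems in spaces without linear structure, arXiv:2401.04806.

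\bibitem{BCR}
J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, Berlin, 1998.

\bibitem{BBY}
J. M. Borwein, R. S. Burachik, L. Yao, Conditions for zero duality gap in convex programming, J. Nonlinear Convex Anal. 15 (2014) 167--190.

\bibitem{BBKY}
H. T. Bui, R. S. Burachik, A. Y. Kruger, D. T. Yost, Zero duality gap conditions via abstract convexity, arXiv:1910.08156.

\bibitem{CDX}
D. Cifuentes, S. S. Dey, J. Xu, Lagrangian dual for integer optimization with zero duality gap that admits decomposition, arXiv:2411.12085.

\bibitem{CIL}
M. G. Crandall, H. Ishii, P.-L. Lions, User's guide to viscosity solutions of second order partial differential equations, Bull. Amer. Math. Soc. 27 (1992) 1--67.

\bibitem{DSU}
R. D\'iaz Mill\'an, N. Sukhorukova, J. Ugon, Variational properties of the abstract subdifferential operator, arXiv:2206.02565.

\bibitem{DIL}
D. Drusvyatskiy, A. D. Ioffe, A. S. Lewis, Generic minimizing behavior in semialgebraic optimization, SIAM J. Optim. 26 (2016) 513--534.

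\bibitem{EG}
L. C. Evans, R. F. Gariepy, Measure Theory and Fine Properties of Functions, CRC Press, Boca Raton, 1992.

\bibitem{FF}
K. Fang, H. Fawzi, The sum-of-squares hierarchy on the sphere and applications in quantum information theory, Math. Program. 190 (2021) 331--360.

\bibitem{GNS}
D. Grimm, T. Netzer, M. Schweighofer, A note on the representation of positive polynomials with structured sparsity, Arch. Math. 89 (2007) 399--403.

\bibitem{Jar}
V. Jarn\'ik, Sur la d\'erivabilit\'e des fonctions continues, Publ. Fac. Sci. Univ. Charles 129 (1934) 3--9.

\bibitem{KMR}
M. Korda, V. Magron, R. R\'ios-Zertuche, Convergence rates for sums-of-squares hierarchies with correlative sparsity, Math. Program. 209 (2025) 435--473.

\bibitem{Kor}
P. P. Korovkin, Linear Operators and Approximation Theory, Hindustan Publishing, Delhi, 1960.

\bibitem{NS}
D. J. Newman, H. S. Shapiro, Jackson's theorem in higher dimensions, in: On Approximation Theory, Birkh\"auser, Basel, 1964, pp. 208--219.

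\bibitem{Nie}
J. Nie, Optimality conditions and finite convergence of Lasserre's hierarchy, Math. Program. 146 (2014) 97--121.

\bibitem{NQTZ}
J. Nie, Z. Qu, X. Tang, L. Zhang, A characterization for tightness of the sparse Moment-SOS hierarchy, arXiv:2406.06882.

\bibitem{Roc}
R. T. Rockafellar, Convex Analysis, Princeton University Press, Princeton, 1970.

\bibitem{Rub}
A. M. Rubinov, Abstract Convexity and Global Optimization, Kluwer, Dordrecht, 2000.

\bibitem{Sin}
I. Singer, Abstract Convex Analysis, Wiley, New York, 1997.

\bibitem{Sze}
G. Szeg\H{o}, Orthogonal Polynomials, 4th ed., American Mathematical Society, Providence, 1975.

\bibitem{TB}
T. H. Tran, E. Bednarczuk, Duality for composite optimization problem within the framework of abstract convexity, arXiv:2209.02177.

\bibitem{Wal}
A. Wald, Statistical Decision Functions, Wiley, New York, 1950.

\bibitem{ZJ}
P. Zhang, R. Jiang, Generalized dual decomposition, arXiv:2605.14273.

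\end{thebibliography}

\end{document}
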